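# THE INFLUENCE OF A SINGLE PROCESSOR IN THE PARTIALLY ASYNCHRONOUS AGREEMENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially asynchronous agreement algorithm converges to a weighted average of the initial values, with weights that depend on the timing of updates and messages. The question considered is how large the weight of one processor can be made when delays and idle periods are bounded by $B\ge2$. It is shown that if the iteration matrix is irreducible, has a positive diagonal, and is reversible with invariant distribution $\pi$, then the weight of processor $i$ is at most $2\pi_i^{\theta}$, where $\theta$ is of order $1/(B\ln B)^2$. No other feature of the network enters the bound. Symmetric examples show that the exponent cannot be of larger order than $(\ln B)^5/B^2$. Consequently, on symmetric networks the algorithm averages out uncorrelated measurement errors, at a rate polynomial in the number of processors, under every such schedule that is independent of the measurements. No bound that vanishes with the synchronous weight holds for nonreversible matrices, or for sets of processors.

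**Key words.** asynchronous algorithms, agreement, influence, reversible Markov chains, controlled random walks

**AMS(MOS) subject classifications.** 60J10, 68W15, 93A14

## 1. Introduction

This paper is concerned with the value on which the partially asynchronous agreement algorithm agrees. We bound the share of this value that can be given to one processor through the timing of updates and messages. We also show that the exponent in the bound is the best possible, up to logarithmic factors.

There are $n$ processors and an irreducible stochastic matrix $A=[a_{ij}]$ with positive diagonal entries. Its invariant distribution is denoted by $\pi$. Processor $i$ starts with a number $\bar x_i$ and updates it at the times in a set $\mathcal T_i$ of nonnegative integers, according to

$$
x_i(t+1)=\begin{cases}\sum_j a_{ij}\,x_j(\tau_{ij}(t))&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise,}\end{cases}\tag{1.1}
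$$

with $x_i(t)=\bar x_i$ for $t\le0$. The sets $\mathcal T_i$ and the times $\tau_{ij}(t)$ form the *schedule*, which is subject to the following restriction.

**Assumption A.** (Partial Asynchronism). For an integer $B\ge2$ and every $i$:

(a) $t-B+1\le\tau_{ij}(t)\le t$ for all $j$ and all $t\in\mathcal T_i$.

(b) Any $B$ consecutive nonnegative integers include an element of $\mathcal T_i$.

(c) $\tau_{ii}(t)=t$ for all $t\in\mathcal T_i$.

Part (b) also bounds the time of the first update, as in [4]. This is needed here, since a processor that postpones its first update long enough imposes its own value on the others.

Tseng, Bertsekas, and Tsitsiklis [12, Prop. 5.1] show that all the $x_i(t)$ converge to one number $y$, which lies between the smallest and the largest initial value. Since (1.1) is linear,

$$
y=\sum_i w_i\bar x_i,
$$

where $w$ is a probability vector determined by $A$ and the schedule. We call $w_i$ the *influence* of processor $i$. For the synchronous schedule, $w=\pi$.

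As recalled in [12], the algorithm was used in [13] for averaging noisy measurements. It serves this purpose only if all influences are small, and the convergence theorem does not say whether they are. We therefore ask: if $\pi_i$ is small, must $w_i$ be small under every schedule?

The answer is yes for reversible matrices, a class that includes all symmetric ones. Let $\theta^*(B)$ be the supremum of the exponents $\theta$ for which $w_i/\pi_i^\theta$ is bounded over all $n$, all reversible $A$, all $i$, and all schedules satisfying Assumption A. We prove that, with absolute positive constants $c$ and $C$,

$$
\frac{c}{B^2(\ln B)^2}\;\le\;\theta^*(B)\;\le\;\frac{C(\ln B)^5}{B^2}.\tag{1.2}
$$

The square is perhaps unexpected, since the update frequencies of two processors can differ only by a factor of $B$.

The literature on asynchronous iterations deals mainly with convergence and its rate [4], [5], [10], [12]. For synchronous averaging, Golub and Jackson [7] showed that the limit is a consistent estimate in large networks exactly when the largest influence tends to zero. Frasca and Hendrickx [6] bounded the error of the limit for random updates that preserve the average in expectation. Neither result covers worst-case timing.

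The work closest to ours in mathematical content concerns controlled random walks. Alexander [1], Gurel-Gurevich, Peres, and Zeitouni [8], and Armstrong and Zeitouni [2] consider a controller who tries to place a walk at or near the origin at a given time. They show that control can change the exponent with which the probability of success decays, and [8] shows that for uniformly elliptic walks with bounded steps the decay is still at least polynomial. These results concern martingales on the line or in Euclidean space. Our bound applies to every finite reversible chain, with an exponent that does not depend on the chain. In the biased walks of Azar et al. [3] the controller sometimes chooses the next state, whereas ours chooses only the timing.

The main result (Proposition 2.1) is proved in § 2 and applied in § 3. The upper bound in (1.2) is established in § 4. In § 5 we show that the result fails for directed networks and for groups of processors.

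## 2. A general bound on influence

Our only structural assumption is the following.

**Assumption B.** (Reversibility). $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i$ and $j$.

Throughout this section we write

$$
K=2B,\qquad \Gamma=12K,\qquad \eta=\frac1{320\,\Gamma^2\ln\Gamma},\qquad \theta=\frac1{4000\,\Gamma^2(\ln\Gamma)^2}.\tag{2.1}
$$

To motivate the proof, trace an estimate backward through the computation. This produces a Markov chain together with a clock that runs down at a speed chosen by the schedule. The influence of $i$ is, in the limit, the probability that the chain is at $i$ when the clock reaches zero.

Each time the chain leaves $i$, it risks being unable to return in time. The schedule can avoid these risks only by spending most of the clock inside one long excursion whose end it can foresee. We show that such excursions are rare: read backward, they repeatedly fail to return to $i$ from states where a prompt return is expected.

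**PROPOSITION 2.1.** *Under Assumptions A and B, the influences satisfy $w_i\le2\pi_i^{\theta}$ for all $i$, where $\theta$ is given by (2.1).*

*Proof.* For a processor $p$ and an integer $t$, let $\ell_p(t)$ be one plus the largest element of $\mathcal T_p$ that is smaller than $t$. Let $\ell_p(t)=0$ if there is no such element. By (1.1) and Assumption A(b),

$$
x_p(t)=x_p(\ell_p(t)),\qquad t-B+1\le\ell_p(t)\le\max\{t,0\}.\tag{2.2}
$$

Call a pair $(p,r)$ *admissible* if $r=0$ or $r-1\in\mathcal T_p$. Given an admissible pair $(X_0,R_0)$, let $X_0,X_1,\dots$ be the Markov chain with transition matrix $A$. Define the *clock* by

$$
R_{k+1}=\ell_{X_{k+1}}\big(\tau_{X_kX_{k+1}}(R_k-1)\big)\quad\text{if }R_k\ge1,
$$

and by $R_{k+1}=0$ if $R_k=0$. The pairs $(X_k,R_k)$ are admissible and form a Markov chain. Let $\sigma$ be the first $k$ with $R_k=0$.

**LEMMA 2.1.** (a) $1\le R_k-R_{k+1}\le K$ *for all $k<\sigma$.*

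(b) $x_{X_0}(R_0)=E[\bar x_{X_\sigma}]$.

*Proof.* Part (a) follows from (2.2) and Assumption A(a), and it gives $\sigma\le R_0$. By (1.1) and (2.2), the sequence $x_{X_k}(R_k)$, stopped at $\sigma$, is a martingale. This proves (b). $\square$

Fix $i$, and let $T=\min\{k\ge1\mid X_k=i\}$. For real $s\ge0$ denote

$$
\psi(s,p)=P(T\le s\mid X_0=p),\qquad \nu(s)=P(T>s\mid X_0=i),
$$

$$
V(s)=\int_0^s\nu(u)\,du=E[\min\{T,s\}\mid X_0=i].
$$

The function $V$ is concave, $V(s)=s$ on $[0,1]$, and $s\nu(s)\le V(s)\le s$. The mean return time is $1/\pi_i$ (see [9]), so $V(s)\to1/\pi_i$ as $s\to\infty$. We will prove that if $X_0=i$ and $R_0\ge1$, then

$$
P(X_\sigma=i)\le2V(R_0)^{-\theta}.\tag{2.3}
$$

The proposition follows from (2.3) and Lemma 2.1(b), by taking $\bar x$ to be the $i$th unit vector and $R_0=\ell_i(t)$, and letting $t\to\infty$.

Consider first a single *excursion* $(X_0,\dots,X_T)$ from an admissible pair $(i,r)$ with $r\ge1$. Let $G$ be the event $T\le\sigma$, and on $G$ let $r'=R_T$. By Lemma 2.1(a),

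$$
T\le r-r'\le KT\quad\text{on }G.\tag{2.4}
$$

A *charge* is a real function $Z$ of $r$ and the excursion, defined on $G$, such that $E[e^Z;G]\le1$ for every admissible $(i,r)$ with $r\ge1$. Here $E[\,\cdot\,;G]$ denotes the expectation restricted to $G$.

Now fix $R_0$, and let $S$ be the event $X_\sigma=i$. We may assume that $P(S)>0$, and we put

$$
D=-\ln P(S),\qquad L=\ln V(R_0).
$$

On $S$, the path up to $\sigma$ consists of consecutive excursions, each of which satisfies $G$. For a function $Z$ of an excursion and its initial clock, let $\langle Z\rangle$ be the conditional expectation, given $S$, of the sum of $Z$ over these excursions.

**LEMMA 2.2.** (a) $\langle Z\rangle\le D$ *for every charge $Z$.*

(b) *If $\xi=T\nu(r)/V(r)$, then $\xi/2$ is a charge.*

*Proof.* (a) Let $F(r)=E[\exp(\sum Z);S]$ when the initial pair is $(i,r)$, with $F(0)=1$. The strong Markov property gives $F(r)=E[e^ZF(r');G]$, so $F\le1$ by induction on $r$. By Jensen's inequality, $\langle Z\rangle\le\ln(F(R_0)/P(S))\le D$.

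(b) On $G$ we have $T\le r$. Hence $\xi\le1$ and $e^{\xi/2}\le1+\xi$, so that

$$
E[e^{\xi/2};G]\le1-\nu(r)+\frac{\nu(r)}{V(r)}E[T;T\le r]\le1.\qquad\square
$$

We next consider excursions that use up most of the clock. For an excursion from $(i,r)$ denote

$$
s_j=r\Gamma^{-j},\qquad \sigma_j=\min\{k\mid R_k\le s_j\},\qquad j=0,1,\dots.
$$

On $G$, define the *depth* $m$ as the largest $j\ge1$ with $s_j\ge\max\{2r',4K\}$, and let $m=0$ if there is no such $j$. If $m\ge1$ and $0\le j\le m$, then

$$
R_{\sigma_j}-r'>s_j-K-s_j/2\ge s_j/4.
$$

Lemma 2.1(a) therefore yields

$$
3s_{j+1}<T-\sigma_j\le s_j,\qquad j=0,\dots,m.\tag{2.5}
$$

For $j\ge1$ and $p\ne i$ let

$$
\rho_j(p)=\frac{\psi(3s_{j-1},p)}{\psi(2s_j,p)},
$$

with $\rho_j(p)=1$ if the denominator vanishes. Thus $\rho_j\ge1$. A value close to 1 means that a late return from $p$ is much less likely than a prompt one. Define

$$
Y=\frac12\sum_{j=1}^m\ln\rho_j(X_{\sigma_j}).
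$$

The next lemma shows that excursions with large $Y$ are costly. The one after it shows that deep excursions with small $Y$ are rare.

**LEMMA 2.3.** *$Y$ is a charge.*

*Proof.* Let $J$ be the set of $j\ge1$ with $s_j\ge4K$ and $\sigma_j<T$. Let $\mathcal F_j$ denote the history up to step $\sigma_j$; it determines whether $j\in J$. Let $\Pi_j$ be the product of $\rho_l(X_{\sigma_l})$ over those $l\in\{j,j+2,j+4,\dots\}$ that belong to $J$. We claim that

$$
E[\Pi_{j+2}1_G\mid\mathcal F_j]\le\psi(2s_j,X_{\sigma_j})\quad\text{on }\{j\in J\}.\tag{2.6}
$$

We argue by downward induction on $j$, distinguishing two cases.

If $j+2\notin J$, then $\Pi_{j+2}=1$, and $G$ implies $T-\sigma_j\le s_j$.

If $j+2\in J$, then the induction hypothesis and the definition of $\rho_{j+2}$ give

$$
E[\Pi_{j+2}1_G\mid\mathcal F_{j+2}]\le\psi(3s_{j+1},X_{\sigma_{j+2}})=P(T-\sigma_{j+2}\le3s_{j+1}\mid\mathcal F_{j+2}).
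$$

Since $\sigma_{j+2}-\sigma_j\le s_j$, the last event implies $T-\sigma_j\le s_j+3s_{j+1}\le2s_j$.

Adding the two cases, we see that the left side of (2.6) is at most $P(T-\sigma_j\le2s_j\mid\mathcal F_j)$. This proves (2.6).

It follows that $E[\Pi_j;G]\le P(j\notin J)+P(j\in J)=1$ for $j=1,2$. By (2.5) we have $\{1,\dots,m\}\subseteq J$ on $G$, so $e^Y\le(\Pi_1\Pi_2)^{1/2}$. The Cauchy–Schwarz inequality completes the proof. $\square$

**LEMMA 2.4.** *For every integer $\mu\ge1$,*

$$
P(G,\ m=\mu,\ 2Y\le\eta\mu)\le(9\eta)^\mu\,\nu(s_{\mu+1}).
$$

*Proof.* On the event in question, the positive integers

$$
q_j=1+\lfloor\eta^{-1}\ln\rho_j(X_{\sigma_j})\rfloor,\qquad j=1,\dots,\mu,
$$

have sum at most $2\mu$. There are $\binom{2\mu}{\mu}\le4^\mu$ vectors $q$ with this property. Fix one of them, and let

$$
U_j=\{p\ne i\mid\psi(3s_{j-1},p)\le e^{\eta q_j}\psi(2s_j,p)\}.
$$

An excursion that gives rise to $q$ satisfies $X_{\sigma_j}\in U_j$. (The denominator of $\rho_j(X_{\sigma_j})$ is positive, because the excursion itself returns within $s_j$ steps.) By (2.5), the excursion therefore has the following two properties:

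(i) $3s_1<T\le s_0$.

(ii) For each $j=1,\dots,\mu$ there is an integer $u\in(3s_{j+1},s_j]$ with $u<T$ and $X_{T-u}\in U_j$.

These properties do not involve the clock. By Assumption B, an excursion and its reversal have the same probability. We may therefore replace $X_{T-u}$ by $X_u$ in (ii) without changing the probability of (i)–(ii). Denote this probability by $p_0$.

Let $v_j$ be the first integer $u\in(3s_{j+1},s_j]$ with $u<T$ and $X_u\in U_j$, and let $v_j=\infty$ if there is none. This is a stopping time. The event $H_j=\{v_j,\dots,v_\mu<\infty\}$ is determined by the history up to $v_j$. For $1\le j\le\mu$ put

$$
p_j=P(H_j,\ T-v_j\le2s_j)=E[\psi(2s_j,X_{v_j});H_j].
$$

Clearly $p_\mu\le\nu(s_{\mu+1})$.

For $1\le j\le\mu$, the event defining $p_{j-1}$ implies $H_j$ and $3s_j<T\le3s_{j-1}$. For $j=1$ this follows from (i). For $j\ge2$ it follows from $3s_j<v_{j-1}\le s_{j-1}$ and $0<T-v_{j-1}\le2s_{j-1}$. Since $v_j\le s_j$, that event also implies $2s_j<T-v_j\le3s_{j-1}$. Hence

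$$
p_{j-1}\le E[\psi(3s_{j-1},X_{v_j})-\psi(2s_j,X_{v_j});H_j]\le(e^{\eta q_j}-1)\,p_j.
$$

Using $e^z-1\le ze^z$ and the inequality of arithmetic and geometric means, we obtain

$$
p_0\le(2\eta e^{2\eta})^\mu\,\nu(s_{\mu+1}).
$$

The result follows by summing over $q$, because $8e^{2\eta}\le9$. $\square$

Let $\chi=1$ if $m\ge1$ and $2Y\le\eta m$, and let $\chi=0$ otherwise. Then

$$
m\le2Y/\eta+m\chi.\tag{2.7}
$$

**LEMMA 2.5.** $\displaystyle\langle m\chi\rangle\le3D+\frac{1+L}{6\ln\Gamma}$.

*Proof.* Let

$$
b(r)=\sum_{\mu\ge1}(25\eta)^\mu\,\nu(r\Gamma^{-\mu-1}).
$$

Since $9e<25$, Lemma 2.4 gives $E[e^{m\chi};G]\le1+b(r)\le e^{b(r)}$. Thus $m\chi-b(r)$ is a charge, and

$$
\langle m\chi\rangle\le D+\langle b\rangle.\tag{2.8}
$$

To bound $\langle b\rangle$, define the nonincreasing functions

$$
\kappa_0(s)=\frac{\nu(s)}{\max\{V(s),1\}},\qquad \kappa(s)=\sum_{\mu\ge1}(25\eta)^\mu\kappa_0(s\Gamma^{-\mu-1}),
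$$

and let $\Psi(r)=\int_0^r\kappa(s)\,ds$. By (2.1),

$$
\delta:=\sum_{\mu\ge1}(25\eta)^\mu\Gamma^{\mu+1}\le\frac1{12\ln\Gamma}.
$$

We have $s\kappa_0(s)\le1$ and $\int_0^{R_0}\kappa_0(s)\,ds=1+L$. Consequently, for $r\ge1$,

$$
b(r)\le V(r)\kappa(r),\qquad r\kappa(r)\le\delta\le1,\qquad\Psi(R_0)\le\delta(1+L).
$$

On $G$, (2.4) gives $\Psi(r)-\Psi(r')\ge T\kappa(r)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$
E[e^{\Psi(r')-\Psi(r)};G]\le E[e^{-\kappa(r)\min\{T,r\}}]\le1-\tfrac12\kappa(r)V(r)\le e^{-b(r)/2}.
$$

Thus $b(r)/2-\Psi(r)+\Psi(r')$ is a charge. On $S$ the differences of $\Psi$ add up to $\Psi(R_0)$, so

$$
\langle b\rangle\le2D+2\delta(1+L).
$$

Together with (2.8), this proves the lemma. $\square$

We return to the proof of Proposition 2.1. Write $\hat r=\max\{r,2K\}$, and let

$$
\Phi(r)=\ln V(2\Gamma\hat r).
$$

By the definition of the depth, $r<2\Gamma^{m+1}\hat r'$ on $G$. If $m=0$, then (2.4) and the monotonicity of $\nu/V$ give

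$$
\Phi(r)-\Phi(r')=\int_{2\Gamma\hat r'}^{2\Gamma\hat r}\frac{\nu(s)}{V(s)}\,ds\le2\Gamma(r-r')\frac{\nu(r)}{V(r)}\le2\Gamma K\xi.
$$

If $m\ge1$, then $\hat r=r$, and since $V(s)/s$ is nonincreasing,

$$
\Phi(r)-\Phi(r')\le\ln(2\Gamma^{m+1})\le3m\ln\Gamma.
$$

In view of (2.7), we have in both cases

$$
\Phi(r)-\Phi(r')\le2\Gamma K\xi+3(\ln\Gamma)(2Y/\eta+m\chi).
$$

On $S$ the left sides add up to $\Phi(R_0)-\Phi(0)$, which is at least $L-2\ln\Gamma$. Lemmas 2.2, 2.3, and 2.5 now yield

$$
L-2\ln\Gamma\le\Big(4\Gamma K+\frac{6\ln\Gamma}{\eta}+9\ln\Gamma\Big)D+\frac{1+L}2.
$$

By (2.1), the coefficient of $D$ is at most $1/(2\theta)$. Hence $D\ge\theta(L-5\ln\Gamma)$. Since $\Gamma^{5\theta}\le2$, this is the required inequality (2.3). $\square$

Apart from the existence of the limit, the schedule entered the proof only through Lemma 2.1. Reversibility was used only in Lemma 2.4.

## 3. Noisy measurements and Markov chains

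### 3.1. Averaging of noisy measurements

Suppose that $\bar x_j=z+e_j$, where $z$ is an unknown constant. The errors $e_j$ are uncorrelated and have mean zero and variance at most $s^2$.

**PROPOSITION 3.1.** *Let Assumptions A and B hold, and let the schedule be deterministic or independent of the errors. Then*

$$
E[(y-z)^2]\le2s^2\max_j\pi_j^\theta.
$$

*In particular, $E[(y-z)^2]\le2s^2n^{-\theta}$ if $A$ is symmetric.*

*Proof.* Given the schedule, the mean square error is at most $s^2\sum_jw_j^2\le s^2\max_jw_j$. Apply Proposition 2.1. $\square$

Thus, for reversible networks and fixed $B$, the condition $\max_j\pi_j\to0$ of [7] guarantees consistency uniformly over all such schedules.

### 3.2. Invariant distribution of Markov chains

Let $P=[p_{ij}]$ be an irreducible, reversible stochastic matrix with positive diagonal and invariant distribution $\pi$. The algorithm of Lubachevsky and Mitra [10] executes $u_i:=\sum_jp_{ji}u_j$ asynchronously. Under Assumption A it converges to $c\pi$, for a constant $c$ that is left unspecified in [12, Prop. 5.2].

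As observed in [12], the ratios $u_i/\pi_i$ obey (1.1). In the reversible case the matrix is $A=P$. For nonnegative $u(0)$, Proposition 2.1 therefore gives

$$
c=\sum_iw_i\frac{u_i(0)}{\pi_i}\le2\sum_iu_i(0)\,\pi_i^{\theta-1}.
$$

If $P$ is symmetric and $u(0)$ is a probability vector, then $c\le2n^{1-\theta}$.

## 4. Sharpness of the exponent

The schedules in this section and the next have no communication delays. A processor is called *fast* during a time interval if it updates at every time, and *slow* if it updates only at multiples of $B$. Any assignment of these two modes satisfies Assumption A.

For such a schedule, $x_p(t)$ is the expected value of $\bar x$ at the end of the following *backward walk*. The walk starts at $p$ and reads the times $t-1,\dots,0$ in this order. It takes a step according to $A$ whenever the processor that it occupies updates.

**PROPOSITION 4.1.** *There are absolute constants $B_0$ and $C$ with the following property. For every $B\ge B_0$ and for arbitrarily large $n$, there exist a symmetric, irreducible stochastic matrix with diagonal entries at least $1/2$, a schedule satisfying Assumption A, and a processor $i$ such that*

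$$
w_i\ge B^{-1}n^{-C(\ln B)^5/B^2}.
$$

The construction repeatedly doubles the network at a very small loss of influence. A small fraction of the new processors, roughly $1/B$, forms a side path. The backward walk is held on this path until just before the deadline. One factor $1/B$ in the loss comes from the short time that then remains, and the other from slowing down the target.

*Proof.* Let

$$
k=\lceil2\ln B\rceil,\qquad v=\frac1{\lfloor B/(200k^2)\rfloor},\qquad\varepsilon=\frac{3000k^5}{B^2}.
$$

For $B\ge B_0$ we have $200k^2/B\le v\le400k^2/B$, $kv\le1/2$, and $\varepsilon\le1/2$.

Consider first a continuous-time chain on the path $\{-1,0,1,\dots,k\}$, with masses

$$
M_{-1}=1-kv,\qquad M_0=1,\qquad M_1=\dots=M_k=v.
$$

From $x$ it jumps to each neighbor at rate $1/M_x$ if $x$ is fast, and at rate $1/(BM_x)$ if $x$ is slow. It runs through $k+1$ phases. For $j=1,\dots,k$, phase $j$ has duration $12k^2$, and its slow states are $k-j+1,\dots,k$. The last phase has duration $3k^3v$, and its only slow state is $0$.

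**LEMMA 4.1.** *From any initial state, the chain ends at $0$ with probability at least $1-5\varepsilon/6$.*

*Proof.* When the states up to $x$ are fast, the mean passage time from $x$ to $x+1$ is $\sum_{x'\le x}M_{x'}\le2$. In each of the first $k$ phases, the mean time to reach a slow state is thus at most $4k$. By Markov's inequality, applied to $k$ successive intervals of length $12k$, the probability of not reaching one during the phase is at most $e^{-k}$.

Let $N_j$ be the number of jumps out of slow states in the first $j$ phases, with $N_0=0$. The variable $N_k$ is dominated by a Poisson variable with mean $q=24k^3/(vB)$. Hence

$$
P(N_k\ge k)\le(eq/k)^k\le e^{-k}.
$$

Suppose that a slow state is visited in each of the first $k$ phases. We show by induction on $j$ that if $N_j<j$, then phase $j$ ends in a state at least $k-N_j$.

If $N_{j-1}=j-1$, then no slow state is left during phase $j$. The phase therefore ends in a state at least $k-j+1=k-N_j$.

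If $N_{j-1}<j-1$, then phase $j$ begins in a state at least $k-N_{j-1}$. As long as the state is at least $k$ minus the current count, it is slow, so its next jump is counted. The inequality is therefore preserved throughout the phase.

It follows that the last phase begins in $\{1,\dots,k\}$, except with probability $(k+1)e^{-k}$. In that phase the mean passage time from $x\ge1$ to $x-1$ is at most $kv$. The state $0$ is thus reached, except with probability $e^{-k}$. It is left again with probability at most $6k^3v/B$. The total probability of failure is at most

$$
(k+2)e^{-k}+\frac{6k^3v}{B}\le\frac{2500k^5}{B^2}=\frac{5\varepsilon}6.\qquad\square
$$

We now build nested sets of processors $C_0\subset C_1\subset\dots\subset C_h$ with $|C_l|=2^l/v$, and we let $n=|C_h|$. The set $C_l$ is a disjoint union of groups $G_{-1},G_0,\dots,G_k$, where $G_0=C_{l-1}$ and $|G_x|=M_x|C_{l-1}|$. These sizes are integers. For $p\in G_x$ and $p'\in G_{x'}$ with $|x-x'|=1$, set

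$$
a_{pp'}=\frac{\alpha_l}{M_xM_{x'}|C_{l-1}|}.
$$

All other off-diagonal entries are zero, and the diagonal entries make the row sums equal to 1. The matrix is symmetric and irreducible. One step leads from any member of $G_x$ to each neighboring group with probability $\alpha_l/M_x$.

The schedule consists of intervals $[t_{l-1},t_l)$, $l=1,\dots,h$, with $t_0=0$. The $l$th interval contains the $k+1$ phases in reverse order, and a phase of duration $\lambda$ occupies $B\lceil\lambda/(\alpha_lB)\rceil$ times. A processor of $C_l$ is slow in this interval exactly when the index of its group is slow. The processors outside $C_l$ are fast, and after time $t_h$ all processors are fast.

Start the backward walk in $C_l$ at time $t_l$, and disregard for the moment the steps that leave $C_l$. The index of its group is then a Markov chain. Over $B$ consecutive times of a phase, this chain has transition matrix $I+\alpha_lBQ+O(\alpha_l^2)$, where $Q$ is the generator of that phase in Lemma 4.1. As $\alpha_l\to0$, its transition probabilities over the whole interval converge to those of the continuous-time chain.

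We choose $\alpha_1,\alpha_2,\dots$ successively, and so small that:

(i) The diagonal entries of $A$ are at least $1/2$.

(ii) The error of this approximation is at most $\varepsilon/12$ at each level.

(iii) $2t_l\sum_{l'>l}\alpha_{l'}\le\varepsilon/12$ for each $l$.

By (iii), the disregarded steps have total probability at most $\varepsilon/12$. Hence the walk is in $C_{l-1}$ at time $t_{l-1}$ with probability at least $1-\varepsilon$.

If $\bar x$ is the indicator vector of $C_0$, it follows that every component of $x(t_h)$ is at least $(1-\varepsilon)^h$, and so is $y$. Some processor $i\in C_0$ therefore satisfies

$$
w_i\ge v(1-\varepsilon)^h\ge B^{-1}2^{-2\varepsilon h}\ge B^{-1}n^{-2\varepsilon}.\qquad\square
$$

Proposition 4.1 gives the upper bound in (1.2) for $B\ge B_0$. For smaller $B$ it holds with a suitable $C$, because $\theta^*(B)\le1$.

The same examples apply to § 3. Errors of variance $s^2$ give $E[(y-z)^2]\ge s^2w_i^2$, and a unit initial mass at $i$ gives $c=nw_i$. The exponent $\theta$ in both applications is therefore also optimal up to powers of $\ln B$.

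## 5. Directed networks and groups of processors

### 5.1. A directed ring

Assumption B cannot be dropped, even when $A$ is doubly stochastic.

**PROPOSITION 5.1.** *Let $a_{jj}=a_{j,j+1}=1/2$, with indices taken modulo $n$, so that $\pi_j=1/n$. There is an absolute constant $c>0$ such that, for all large $n$, some schedule satisfying Assumption A with $B=2$ has $w_0\ge c$.*

*Proof.* Let $H$ be an absolute constant, chosen below, and let $h=n^2$. All processors are fast before time $2H$ and from time $2H+8h$ on. Since $A$ is doubly stochastic, $w_0$ is the probability that the backward walk ends at $0$ when it starts from the uniform distribution at time $2H+8h$.

Divide the intermediate times into blocks of length 8, numbered $l=0,\dots,h-1$ in the order in which the walk reads them. Let $z_l=-H-3(h-l)$. In block $l$, processor $j$ is slow if $j-z_l$ modulo $n$ lies in $[0,n/2)$, and fast otherwise.

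Let $Z_l\in[-n/2,n/2)$ be the position of the walk relative to $z_l$ after $l$ blocks. Until $|Z_l|$ reaches $n/2-9$, this sequence agrees with a chain on the integers that does not depend on $n$. The increments of that chain lie in $[-3,5]$. Their mean is $-1$ when $Z_l\ge0$ and $+1$ when $Z_l\le-8$.

For that chain there are thus absolute constants $\beta>0$, $\rho<1$, and $C_1$ such that

$$
E[e^{\beta|Z_{l+1}|}\mid Z_l]\le\rho e^{\beta|Z_l|}+C_1.
$$

With $C_2=C_1/(1-\rho)$, this gives

$$
E[e^{\beta|Z_l|}\mid Z_0]\le\rho^le^{\beta|Z_0|}+C_2.
$$

Suppose that $|Z_0|\le n/4$, which has probability at least $1/3$. By Markov's inequality and a union bound, the probability that $|Z_l|$ reaches $n/2-9$ for some $l\le h$ tends to zero as $n\to\infty$. Also, for large $n$,

$$
P(|Z_h|>H\mid Z_0)\le(1+C_2)e^{-\beta H}\le1/2,
$$

provided that $H$ is large enough.

Hence, with probability at least $1/7$, the walk is in $\{-2H,\dots,0\}$ at time $2H$. From there it ends at $0$ with probability at least $2^{-2H}$. $\square$

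### 5.2. Groups of processors

Proposition 2.1 does not extend from processors to sets of processors. In the following example the schedule acts like the source of slightly biased bits of Santha and Vazirani [11].

**PROPOSITION 5.2.** *Let $B\ge2$, $\beta=B/(B+1)$, and $\varepsilon>0$, and index the processors by $\{0,1\}^h$. There exist a symmetric, irreducible stochastic matrix with diagonal entries at least $1/2$, and a schedule satisfying Assumption A, such that $w$ is within total variation distance $\varepsilon$ of the law of $h$ independent bits, each equal to $0$ with probability $\beta$.*

*Proof.* Let $a_{pp'}=\alpha_l$ if $p$ and $p'$ differ only in coordinate $l$, and let the other off-diagonal entries be zero. During the $l$th interval $[t_{l-1},t_l)$, let $p$ be slow exactly when its $l$th coordinate is $0$. After time $t_h$ let all processors be fast.

In the $l$th interval, coordinate $l$ of the backward walk is a two-state chain. As in § 4, it approximates a continuous-time chain that leaves $0$ at rate $1/B$ and leaves $1$ at rate 1. The latter has invariant distribution $(\beta,1-\beta)$.

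Choose $\alpha_l$ and $t_l$ successively, with $\sum_l\alpha_l\le1/2$, so that two conditions hold. First, from any starting point, the law of coordinate $l$ at time $t_{l-1}$ is within $\varepsilon/(2h)$ of $(\beta,1-\beta)$. Second, $\alpha_lt_{l-1}\le\varepsilon/(2h)$, which bounds the probability that the walk changes this coordinate afterward.

From any starting point at time $t_h$, the final position of the walk then has a law within $\varepsilon$ of the stated one. The vector $w$ is a convex combination of these laws. $\square$

Take $B=2$, and consider the processors with at least $3h/5$ zero coordinates. By the law of large numbers, they form a fraction of the network that tends to zero as $h\to\infty$. With $\varepsilon=1/h$, their total influence tends to one.

The example also gives the processor $(0,\dots,0)$ an influence arbitrarily close to $n^{-\log_2(1+1/B)}$. Thus $\theta^*(B)<1$ for every $B\ge2$.

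## 6. Conclusion and extensions

We have shown that bounded asynchronism can raise the influence of a processor in a reversible network from $\pi_i$ to a small power of $\pi_i$, and no further. The worst exponent is $B^{-2}$ up to logarithmic factors. We have not determined those factors, and we made no attempt to optimize the constants.

Two questions remain open. The examples of § 4 use weights of widely different magnitudes, and a better exponent may hold when the positive entries of $A$ are bounded away from zero. It is also natural to ask for a similar bound on the sensitivity of the limiting prices to one initial price in the nonlinear network flow algorithm of [12]. There the effective weights change with time, so the reversal used in Lemma 2.4 is not available.
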